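# A Pigeonhole Proof of the Sample Complexity of Divergences under Group Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen, Katsoulakis, Rey-Bellet and Zhu on estimating the Wasserstein-1 metric between group-invariant distributions. The proof repeats one operation: among the small clusters of sample points, find two that are close and merge them. It needs no entropy of function classes, nested partitions, Fourier analysis or cutoff scale. The resulting inequality holds for every sample size. It covers finite groups, infinite groups and the Lipschitz-regularized $\alpha$-divergences, under a weaker separation hypothesis than the original one. We also show that the absolute constant in dimension one, which is valid on a line, does not extend to all sets of intrinsic dimension one.

## 1 Introduction

Probability divergences are usually estimated from samples, and the error decays slowly in high dimension. If the distributions are invariant under a group $\Sigma$, the estimator can be restricted to invariant test functions [2]. Chen, Katsoulakis, Rey-Bellet and Zhu [6] determined what this restriction gains. For a finite group, their main theorem bounds the Wasserstein-1 error from $m$ samples as if there were $|\Sigma|m$ samples. For an infinite group, the dimension of a fundamental domain replaces that of the whole space.

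The main work in such a theorem is to bound the expected supremum of the sampling error over Lipschitz functions. The purpose of this paper is to do so by counting. Suppose that among any $k+1$ orbits, two are within distance $r_k$. We show in a few lines that the expected supremum over invariant $L$-Lipschitz functions is at most
$$
\frac{3L}{\sqrt m}\sum_{k=1}^m\frac{r_k}{\sqrt k}. \tag{1}
$$
A second pigeonhole argument gives $r_k\lesssim(|\Sigma|k)^{-1/d}$, and the rates follow by summing a power of $k$. The only outside theorem needed for the upper bounds is McDiarmid's inequality, which turns an expectation into a high-probability bound.

Section 2 compares this argument with earlier ones, and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The non-asymptotic statements and complete proofs are in Section 6.

## 2 Related work

**Empirical estimation of the Wasserstein metric.** We know of three earlier routes to the expectation bound.

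The first is taken in [6]; see also [8]. It symmetrizes, applies Dudley's entropy integral, estimates the metric entropy of a class of Lipschitz functions, and optimizes a cutoff.

The second goes back to Dudley [10] and was developed in [4, 11, 20]. Kloeckner [13] gives a particularly short version on the cube. Applied to the orbit space, it is the simplest earlier route we know in the generality of [6]. One constructs nested partitions, controlling both the number and the diameter of the cells at each level. One then telescopes across levels, applies Cauchy–Schwarz within each level, and chooses a depth that balances the sum against a discretization error.

The third route smooths the measures and uses Fourier or spectral expansions [3, 9, 19]. It requires a cube, a torus or a manifold.

Our proof uses the usual symmetrization and then works only with the sample points. A cluster may have any diameter, since the proof uses only its cardinality, its total sign and one location. There is therefore no partition of the space to construct, no discretization error and no parameter to optimize.

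The bound (1) is a counterpart of the covering-number bound of Boissard and Le Gouic [4, Proposition 1.1], and we do not claim new rates. Our contribution is the merging argument, which we have not seen elsewhere. Its ingredients have precedents:

- The merges form a spanning tree, and bounding transport along a tree is standard [4, 17].
- Repeatedly removing one point of a close pair is a classical way to bound travelling salesman tours [18].
- Merging light items first recalls Huffman's algorithm [12].
- Ottolini and Steinerberger [15] analyze greedy matching by pigeonholing, but they take the Wasserstein-1 rate as an input.

**Group-invariant distributions.** The reduction to invariant test functions is due to Birrell et al. [2]. Gaining a factor $|\Sigma|$ by counting translates is the idea of Sokolić et al. [16], and shifting the test function in the $\alpha$-divergence comes from [6, Lemma 7]. We prove the versions we need. Tahmasebi and Jegelka [19] treat Lie group actions on manifolds. Later work addresses actions with fixed points [7] and unbounded domains [5]. The estimate for the maximum mean discrepancy in [6] is a separate Hilbert-space computation, which we do not revisit.

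## 3 Background and motivation

### 3.1 Variational divergences under group symmetry

We use the setting of [6]. Let $\mathcal X\subset\mathbb R^D$ be bounded. A compact Hausdorff group $\Sigma$, possibly finite, acts measurably on $\mathcal X$ by $1$-Lipschitz maps. Let $\Gamma$ be the set of $L$-Lipschitz functions on $\mathcal X$, and let $\Gamma_\Sigma$ consist of the invariant ones. For Borel probability measures $P,Q$, put
$$
W(P,Q)=\sup_{\gamma\in\Gamma}\{E_P\gamma-E_Q\gamma\},\qquad
D^\Gamma_{f_\alpha}(P\|Q)=\sup_{\gamma\in\Gamma}\{E_P\gamma-E_Qf_\alpha^*(\gamma)\}.
$$
The second quantity is the Lipschitz-regularized $\alpha$-divergence [1]. Here $\alpha>1$, and the Legendre transform of $f_\alpha(x)=\frac{x^\alpha-1}{\alpha(\alpha-1)}$, $x\ge0$, is
$$
f_\alpha^*(y)=\frac1\alpha\big((\alpha-1)y_+\big)^{\alpha/(\alpha-1)}+\frac1{\alpha(\alpha-1)}.
$$
Replacing $\Gamma$ by $\Gamma_\Sigma$ defines $W^\Sigma$ and $D^{\Gamma_\Sigma}_{f_\alpha}$.

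From now on $P$ and $Q$ are $\Sigma$-invariant, and $P_m,Q_n$ are the empirical measures of independent i.i.d. samples of sizes $m,n$. The estimators are $W^\Sigma(P_m,Q_n)$ and $D^{\Gamma_\Sigma}_{f_\alpha}(P_m\|Q_n)$.

### 3.2 Further notations and assumptions

Fix a fundamental domain $\mathcal X_0$, that is, a set containing exactly one point of each orbit. Write $\Delta=\operatorname{diam}(\mathcal X_0)$. Let $\mathcal N(S,\delta)$ be the least number of closed $\delta$-balls centered in $S$ that cover $S$. The intrinsic dimension of $S$ is
$$
\dim(S)=\lim_{\delta\to0}\frac{\ln\mathcal N(S,\delta)}{\ln(1/\delta)}.
$$
The following hypothesis is imposed only where stated.

**Assumption 1.** The group is finite, and there is $\delta_0\in(0,1]$ such that $\|\sigma x-\tau x\|_2>2\delta_0$ for all $x\in\mathcal X_0$ and all $\sigma\ne\tau$ in $\Sigma$.

This is weaker than [6, Assumption 2], which separates the entire sets $\sigma\mathcal X_0$ and $\tau\mathcal X_0$. For example, it allows a finite rotation group acting on an annulus.

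## 4 Sample complexity under group invariance

Fix $\epsilon\in(0,1)$. Each bound in Theorems 1–3 holds with probability at least $1-\epsilon$.

### 4.1 Wasserstein-1 metric

The first two results correspond to Theorems 1 and 2 of [6].

**Theorem 1 (Finite groups).** *Let $|\Sigma|<\infty$ and $\dim(\mathcal X)=d$.*

*1) If $d\ge2$ and $s>0$, then for sufficiently large $m,n$,*
$$
|W(P,Q)-W^\Sigma(P_m,Q_n)|\le C\left[\Big(\frac1{|\Sigma|m}\Big)^{\frac1{d+s}}+\Big(\frac1{|\Sigma|n}\Big)^{\frac1{d+s}}\right],
$$
*with $C$ depending only on $d,s,\mathcal X,L$. If Assumption 1 holds and $\mathcal N(\mathcal X,\delta)\lesssim\delta^{-d}$ for small $\delta$, one may take $s=0$, with extra factors $\ln m$ and $\ln n$ when $d=2$.*

*2) If $d=1$, then for all $m,n$,*
$$
|W(P,Q)-W^\Sigma(P_m,Q_n)|\le C\operatorname{diam}(\mathcal X_0)\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big).
$$
*When $\mathcal X_0$ lies on a line, one may take $C=L\big(9+\sqrt{\ln(1/\epsilon)/2}\big)$. Otherwise $C$ depends also on $\mathcal X_0$.*

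**Theorem 2 (Infinite groups).** *Let $\dim(\mathcal X_0)=d^*$, and let $v>0$ be arbitrary, for instance the volume of $\mathcal X_0$ when this is positive and finite.*

*1) If $d^*\ge2$ and $s>0$, then for sufficiently large $m,n$,*
$$
|W(P,Q)-W^\Sigma(P_m,Q_n)|\le C\left[\Big(\frac vm\Big)^{\frac1{d^*+s}}+\Big(\frac vn\Big)^{\frac1{d^*+s}}\right],
$$
*with $C$ depending only on $d^*,s,L$. The bound holds for all $m,n$ if $C$ may depend also on $\mathcal X_0,v,\epsilon$.*

*2) If $d^*=1$, the conclusion of Theorem 1, part 2, holds.*

*Sketch of the proof.* Symmetrization places random signs with sum zero on $2m$ points. We merge the points into clusters, one pair at a time. When about $2k$ clusters remain, at least $k+1$ of them have at most $2m/k$ points, and two of those are within distance $r_k$. Moving one onto the other costs at most $Lr_k\sqrt{2m/k}$ on average. The final cluster has total sign zero. Adding the costs and dividing by $m$ gives (1).

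**Remark 1.** When $s>0$, the slack in the exponent can absorb any fixed factor as $m\to\infty$. The gain from symmetry is thus best seen at $s=0$ and at a fixed sample size. Suppose Assumption 1 holds and $\mathcal N(\mathcal X,\delta)\le A\delta^{-d}$ for $\delta\le\delta_0$, with $d>2$. Theorem 4 bounds (1), for every $m$, by
$$
\frac{12dL}{d-2}\Big(\frac A{|\Sigma|m}\Big)^{1/d}+6L\Delta\Big(\frac{A\delta_0^{-d}}{|\Sigma|m}\Big)^{1/2}.
$$
Both terms involve the product $|\Sigma|m$. The connectedness used in [6, Remark 3] to reach $s=0$ is not needed.

**Remark 2.** In dimension one, [6] states a constant independent of $\mathcal X$ and $\mathcal X_0$. Its proof encloses $\mathcal X_0$ in an interval, and part 2 above proves the statement in that case. For arbitrary sets of intrinsic dimension one the statement is false, as the next example shows. The distinction in part 2 is therefore necessary.

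**Example 1.** Let $\Sigma$ be trivial and $L=1$. For $q\ge2$, let $P=Q$ be uniform on the grid $G=\{1/q,2/q,\dots,1\}^3$. Let $\mathcal X=\mathcal X_0\subset[0,1]^3$ be a polygonal path through $G$. Then $\dim(\mathcal X)=1$, $\Delta\le\sqrt3$ and $W(P,Q)=0$.

Every function $G\to\{\pm\frac1{2q}\}$ is $1$-Lipschitz and has a $1$-Lipschitz extension to $\mathcal X$. Hence
$$
W(P_m,Q_m)\ge\frac1{2q}\sum_{z\in G}|P_m(\{z\})-Q_m(\{z\})|.
$$
Each $\sqrt m\,(P_m(\{z\})-Q_m(\{z\}))$ is centered, has variance $2(q^3-1)/q^6$, and is asymptotically normal. Its absolute mean therefore converges to that of the limit, which gives
$$
\liminf_{m\to\infty}\sqrt m\,E\,W(P_m,Q_m)\ge\frac1q\sqrt{\frac{q^3-1}\pi}.
$$
The right side is unbounded in $q$. By McDiarmid's inequality, stated in Section 6, $\sqrt m\,W(P_m,Q_m)$ is at least its mean minus $\sqrt{3\ln(1/\epsilon)}$ with probability at least $1-\epsilon$. So no single constant works for all these paths, even for large $m$.

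### 4.2 Lipschitz-regularized $\alpha$-divergence

The next result corresponds to Theorems 3 and 4 of [6]. Put
$$
\kappa=\big(1+(\alpha-1)L\operatorname{diam}(\mathcal X)\big)^{1/(\alpha-1)}.
$$

**Theorem 3 (Finite and infinite groups).** *For $\alpha>1$, the bounds of Theorems 1 and 2 hold for $|D^\Gamma_{f_\alpha}(P\|Q)-D^{\Gamma_\Sigma}_{f_\alpha}(P_m\|Q_n)|$, with the terms in $n$ multiplied by $\kappa$.*

*Sketch of the proof.* The function $f_\alpha^*$ is $\kappa$-Lipschitz on the range of the relevant test functions. The error is then at most $W^\Sigma(P_m,P)+\kappa W^\Sigma(Q_n,Q)$.

## 5 Conclusion and future work

The Wasserstein-1 and $\alpha$-divergence bounds of [6] follow from one merging rule and a count of orbit points. The geometry enters only through the numbers $r_k$. It would be interesting to find an equally direct rule for the Wasserstein-$p$ metrics with $p>1$, where the costs of successive moves no longer simply add.

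## 6 Proofs

We use McDiarmid's inequality [14] in the following form. Let $F$ be a measurable function of independent random variables, and suppose that changing the $i$-th variable changes $F$ by at most $c_i$. Then with probability at least $1-\epsilon$,
$$
F\le EF+\sqrt{\tfrac12\ln(1/\epsilon)\textstyle\sum_ic_i^2}.
$$
The same holds for $-F$. The suprema whose expectations we take are Lipschitz functions of the sample points, so they are measurable.

### 6.1 Wasserstein-1 metric

Let $\rho(x,y)=\inf_{\sigma,\tau\in\Sigma}\|\sigma x-\tau y\|_2$ be the distance between two orbits. Then
$$
|\gamma(x)-\gamma(y)|\le L\rho(x,y)\le L\Delta\qquad(\gamma\in\Gamma_\Sigma). \tag{2}
$$
Define
$$
r_k=\sup_{x_0,\dots,x_k\in\mathcal X}\ \min_{i\ne l}\rho(x_i,x_l),\qquad
R_m=\frac3{\sqrt m}\sum_{k=1}^m\frac{r_k}{\sqrt k}.
$$
Thus among any $k+1$ points, repetitions allowed, two have $\rho$-distance at most $r_k$.

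**Theorem 4.** *For all $m,n\ge1$, with probability at least $1-\epsilon$,*
$$
|W(P,Q)-W^\Sigma(P_m,Q_n)|\le L(R_m+R_n)+L\Delta\sqrt{\frac12\Big(\frac1m+\frac1n\Big)\ln\frac1\epsilon}. \tag{3}
$$

*1) Let $a,t,\delta_0>0$, and suppose that either*

- *(i) $\mathcal N(\mathcal X_0,\delta)\le a\delta^{-t}$ for all $\delta\in(0,\delta_0]$; or*
- *(ii) Assumption 1 holds with this $\delta_0$, and $\mathcal N(\mathcal X,\delta)\le|\Sigma|\,a\delta^{-t}$ for all $\delta\in(0,\delta_0]$.*

*Then*
$$
R_m\le6\Delta\sqrt{\frac{a\delta_0^{-t}}m}+
\begin{cases}
\frac{12t}{t-2}\,(a/m)^{1/t},&t>2,\\[3pt]
6\,(a/m)^{1/2}(1+\ln m),&t=2,\\[3pt]
\frac{6(2+t)}{2-t}\,a^{1/t}m^{-1/2},&t<2.
\end{cases} \tag{4}
$$

*2) If $\mathcal X_0$ lies on a line, then $R_m\le9\Delta/\sqrt m$.*

The proof rests on two lemmas.

**Lemma 1 (Merging).** $E\,W^\Sigma(P_m,P)\le LR_m$.

*Proof.* Let $x_1,\dots,x_{2m}$ be i.i.d. with law $P$. Independently, let $\xi_1,\dots,\xi_m$ be i.i.d. uniform signs, and set $\xi_{m+i}=-\xi_i$. By Jensen's inequality, and because swapping $x_i$ with $x_{m+i}$ preserves the joint law,
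$$
m\,E\,W^\Sigma(P_m,P)\le E\sup_{\gamma\in\Gamma_\Sigma}\sum_{i=1}^m\big(\gamma(x_i)-\gamma(x_{m+i})\big)
=E\sup_{\gamma\in\Gamma_\Sigma}\sum_{i=1}^{2m}\xi_i\gamma(x_i).
$$
Fix the points. For a set $B$ of indices, write $\xi(B)=\sum_{i\in B}\xi_i$. After opposite pairs cancel, this is a sum of at most $|B|$ independent signs, so $E|\xi(B)|\le\sqrt{|B|}$.

A *cluster* is a set $B$ of indices with a location $z_B\in\mathcal X$. Start with the $2m$ clusters $\{i\}$, located at $x_i$, and follow the sum over the current clusters,
$$
T(\gamma)=\sum_B\xi(B)\gamma(z_B).
$$

Suppose $j\ge2$ clusters remain, and let $k=\lfloor j/2\rfloor$. At most $k-1$ clusters have more than $2m/k$ elements, so at least $k+1$ have at most $2m/k$. Two of the latter, $B$ and $B'$, satisfy $\rho(z_B,z_{B'})\le r_k$. Replace them by $B\cup B'$, located at $z_{B'}$. By (2), the absolute change in $T(\gamma)$ is
$$
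|\xi(B)|\,|\gamma(z_B)-\gamma(z_{B'})|\le Lr_k|\xi(B)|.
$$
The right side does not depend on $\gamma$. Its mean is at most $Lr_k\sqrt{2m/k}$, because the clusters are chosen without looking at the signs.

When one cluster remains, $T=0$, since the signs sum to zero. As $j$ runs from $2m$ down to $2$, each $k\in\{1,\dots,m\}$ occurs at most twice. Therefore
$$
E_\xi\sup_{\gamma\in\Gamma_\Sigma}\sum_{i=1}^{2m}\xi_i\gamma(x_i)\le2L\sum_{k=1}^mr_k\sqrt{\frac{2m}k}\le mLR_m
$$
for every choice of the points. ∎

**Lemma 2 (Counting orbits).** *Under (i) or (ii), $r_k\le2(a/k)^{1/t}$ for every integer $k\ge a\delta_0^{-t}$.*

*Proof.* Put $\delta=(a/k)^{1/t}\le\delta_0$, and take $x_0,\dots,x_k\in\mathcal X$. We may assume they lie in $\mathcal X_0$, since $\rho$ depends only on orbits.

Under (i), at most $k$ balls of radius $\delta$ cover $\mathcal X_0$, so two of the points share a ball.

Under (ii), at most $k|\Sigma|$ such balls cover $\mathcal X$. There are $(k+1)|\Sigma|$ pairs $(\sigma,i)$, so $\|\sigma x_i-\tau x_l\|_2\le2\delta$ for some $(\sigma,i)\ne(\tau,l)$. Assumption 1 rules out $i=l$.

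In both cases $\rho(x_i,x_l)\le2\delta$ for some $i\ne l$. ∎

*Proof of Theorem 4.* For $\gamma\in\Gamma$, let $\bar\gamma(x)=\int_\Sigma\gamma(\sigma x)\,d\sigma$ be its average under the Haar probability measure. This function is invariant, and it is $L$-Lipschitz as an average of $L$-Lipschitz functions. By Fubini's theorem it has the same means as $\gamma$ under the invariant measures $P$ and $Q$. Hence $W(P,Q)=W^\Sigma(P,Q)$, and the triangle inequality gives
$$
|W(P,Q)-W^\Sigma(P_m,Q_n)|\le W^\Sigma(P_m,P)+W^\Sigma(Q_n,Q).
$$
By Lemma 1, the right side has mean at most $L(R_m+R_n)$. By (2), changing one point of the first or second sample changes it by at most $L\Delta/m$ or $L\Delta/n$, respectively. McDiarmid's inequality yields (3).

For part 1, use $r_k\le\Delta$ when $k<k_0:=a\delta_0^{-t}$, and Lemma 2 otherwise. Since $\sum_{k<k_0}k^{-1/2}\le2\sqrt{k_0}$,
$$
R_m\le6\Delta\sqrt{\frac{k_0}m}+\frac{6a^{1/t}}{\sqrt m}\sum_{k=1}^mk^{-p},\qquad p=\frac12+\frac1t.
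$$
The sum is at most $m^{1-p}/(1-p)$ if $p<1$, at most $1+\ln m$ if $p=1$, and at most $p/(p-1)$ if $p>1$. This is (4).

For part 2, two of any $k+1$ points in an interval of length $\Delta$ are within $\Delta/k$. So $r_k\le\Delta/k$, and $\sum_{k\ge1}k^{-3/2}\le3$ finishes the proof. ∎

*Proof of Theorems 1 and 2.* Suppose (i) or (ii) holds with $t\ge2$. The last term of (3) and the first term of (4) are $O(m^{-1/2}+n^{-1/2})$. For large $m,n$ the error is therefore at most
$$
L\Big(1+\frac{12t}{t-2}\Big)\Big[\Big(\frac am\Big)^{1/t}+\Big(\frac an\Big)^{1/t}\Big]\quad\text{if }t>2,
\qquad
7L\sqrt a\,\Big[\frac{\ln m}{\sqrt m}+\frac{\ln n}{\sqrt n}\Big]\quad\text{if }t=2.
$$
Since $m^{-1/2}\le m^{-1/t}$, the first bound holds for all $m,n$ with a larger constant. It remains to choose $a$ and $t$.

For Theorem 1 under Assumption 1, take $t=d+s$, allowing $s=0$ when $\mathcal N(\mathcal X,\delta)\lesssim\delta^{-d}$. The number $A=\sup_{0<\delta\le1}\delta^t\mathcal N(\mathcal X,\delta)$ is finite and depends only on $\mathcal X$ and $t$. Condition (ii) holds with $a=A/|\Sigma|$.

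For Theorem 2, take $t=d^*+s$. Then $\delta^t\mathcal N(\mathcal X_0,\delta)\to0$, so (i) holds with $a=v$ and a small enough $\delta_0$. Since $\mathcal N(\mathcal X_0,\delta)\le\mathcal N(\mathcal X,\delta/2)$, the same reasoning with $t=d+s$ and $a=1/|\Sigma|$ gives Theorem 1 for $s>0$ without Assumption 1.

In dimension one, use part 2 of Theorem 4 if $\mathcal X_0$ lies on a line. Otherwise $\Delta>0$, and (i) with $t=3/2$ gives the claim. ∎

**Remark 3.** Theorem 4 also implies the detailed statement [6, Theorem 6], whose hypotheses give (ii) with $t=d$. For $d\ge2$, (4) gives $R_m=O(m^{-1/d}\ln m)$. This is below any fixed positive multiple of $(|\Sigma|m)^{-1/(d+s)}$ once $m$ passes a threshold independent of $\epsilon,P,Q$. The deviation term in (3) is half of the one in that theorem. The case $d=1$, read as in Remark 2, follows with absolute constant $9$.

### 6.2 $(f_\alpha,\Gamma)$-divergence

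**Theorem 5.** *For $\alpha>1$ and all $m,n\ge1$, with probability at least $1-\epsilon$,*
$$
|D^\Gamma_{f_\alpha}(P\|Q)-D^{\Gamma_\Sigma}_{f_\alpha}(P_m\|Q_n)|\le L(R_m+\kappa R_n)+L\Delta\sqrt{\frac12\Big(\frac1m+\frac{\kappa^2}n\Big)\ln\frac1\epsilon}.
$$

*Proof.* Write $g=f_\alpha^*$. This function is convex, with $g'(y)=((\alpha-1)y_+)^{1/(\alpha-1)}$. For $\gamma\in\Gamma$ we have $E_P\bar\gamma=E_P\gamma$, and Jensen's inequality and the invariance of $Q$ give $E_Qg(\bar\gamma)\le E_Qg(\gamma)$. Hence $D^\Gamma_{f_\alpha}(P\|Q)=D^{\Gamma_\Sigma}_{f_\alpha}(P\|Q)$.

Let $c=1/(\alpha-1)$, so that $g'\ge1$ on $[c,\infty)$. If $\inf\gamma=c+u$ with $u>0$, then $g(\gamma-u)\le g(\gamma)-u$ pointwise. Replacing $\gamma$ by $\gamma-u$ thus does not decrease the objective, for any pair of probability measures. Both the population and the empirical supremum may therefore be taken over $\{\gamma\in\Gamma_\Sigma:\inf\gamma\le c\}$.

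Such a function takes values in $(-\infty,c+L\operatorname{diam}(\mathcal X)]$, where $0\le g'\le\kappa$. It follows that $g(\gamma)/\kappa\in\Gamma_\Sigma$. Comparing the two objectives at each such $\gamma$ gives
$$
|D^\Gamma_{f_\alpha}(P\|Q)-D^{\Gamma_\Sigma}_{f_\alpha}(P_m\|Q_n)|\le W^\Sigma(P_m,P)+\kappa W^\Sigma(Q_n,Q).
$$
Apply Lemma 1 and McDiarmid's inequality to the right side, now with differences $L\Delta/m$ and $\kappa L\Delta/n$. ∎

Theorem 3 follows by inserting the bounds on $R_m$ and $R_n$ from Theorem 4, with the same choices of $a$ and $t$ as above. The detailed statement [6, Theorem 7] follows as in Remark 3.
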